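# A Sharp Computational Threshold for Optimal Nonlinear Recovery in Noisy ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

In Independent Component Analysis (ICA) with Gaussian noise, the best linear demixer has a closed form, but it is never the best demixer. The largest Signal to Interference plus Noise Ratio (SINR) is attained by the conditional mean of the sources, which is a high-dimensional integral. We locate, for every source law, the threshold at which evaluating this optimal demixer becomes intractable. Let the eigenvalues of the signal-to-noise matrix lie in $[a,b]$, and let $V_b$ be the largest conditional variance of a source observed in Gaussian noise of variance $1/b$. A known convexity argument gives an algorithm when $(b-a)V_b<1$. We prove that even approximation to constant accuracy is NP-hard when $(b-a)V_b>1$. In particular, only log-concave sources are tractable under all Gaussian noise. Below the threshold, we turn an estimate of the mixing matrix into a demixer of nearly optimal risk in polynomial time, without knowing the source laws or the noise covariance.

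The difficulty is not confined to unlikely observations. Under the standard noisy 3-XOR assumption, we construct models with constant condition number and constant noise level in which the optimal demixer explains 99% of the variance of the sources. No efficient demixer explains more than 1%, even when it is told the model.

## 1 Introduction

ICA seeks to reconstruct independent signals from measurements that mix them linearly. In the noisy model we observe copies of
$$\mathbf X=A\mathbf S+\boldsymbol\eta .$$
The matrix $A\in\mathbb R^{n\times m}$ has linearly independent columns. The sources $S_1,\dots,S_m$ are independent and non-Gaussian, with laws $P_1,\dots,P_m$ of mean $0$ and variance $1$. The noise $\boldsymbol\eta\sim N(0,\Sigma)$ is independent of $\mathbf S$, and $\Sigma$ is positive definite.

Most theory concerns the estimation of $A$, but applications need $\mathbf S$, and under noise the two tasks differ. Voss, Belkin and Rademacher [29] showed that the directions of the columns of $A$ and the covariance of $\mathbf X$ determine the SINR-optimal *linear* demixer. The optimum over all demixers is
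$$\mathbf S^*(\mathbf x)=\mathbb E[\mathbf S\mid \mathbf X=\mathbf x].$$
This paper asks when that optimum can be reached efficiently.

The answer depends on two quantities. We say that the model has *band* $[a,b]$, where $0<a<b$, if the eigenvalues of $A^T\Sigma^{-1}A$ lie in $[a,b]$. For $S\sim P$ and an independent standard Gaussian $G$, we put
$$V_b(P)=\sup_{t\in\mathbb R}\operatorname{var}\bigl(S\mid S+b^{-1/2}G=t\bigr).$$
For example, $V_b=1$ for uniform $\pm1$ sources, and $V_b\le 1/b$ for log-concave sources. The condition that governs the problem is
$$(b-a)\,V_b(P)<1. \tag{1}$$

In section 2 we give an algorithm for unknown source laws. Under (1), it comes within $\epsilon$ of the optimal risk in polynomial time. This covers Laplace, logistic, exponential and uniform sources in every fixed band. For arbitrary sources with bounded fourth moments, its excess risk is exponentially small in $1/(b/a-1)$.

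In section 3 we prove that (1) is sharp *for every source law*. If the inequality is strictly reversed, then approximating the function $\mathbf S^*$ to a small constant error per source is NP-hard.

That lower bound concerns worst-case observations. In section 4 we prove hardness for observations drawn from the model, with $a$ and $b$ constant. In the resulting models, no efficient demixer improves noticeably on the linear one, although the optimal demixer is nearly exact.

### 1.1 Optimal Demixers and the Noise Indeterminacy

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $W_2$ for the quadratic Wasserstein distance. For a random vector, $\|\mathbf U\|_2=(\mathbb E|\mathbf U|^2)^{1/2}$. A tuple $g=(g_1,\dots,g_m)$ of scalar functions acts coordinatewise. Our algorithms use real arithmetic and Gaussian random numbers.

For a scalar estimate $f=f(\mathbf X)$ of $S_k$, define
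$$\mathrm{SINR}_k(f)=\frac{\operatorname{cov}(f,S_k)^2}{\operatorname{var}(f)-\operatorname{cov}(f,S_k)^2}.$$
For linear $f$ this agrees with [29]. By the Cauchy–Schwarz inequality, the maximum is attained by $S_k^*$ and equals $1/\mathbb E(S_k^*-S_k)^2-1$. Any estimate with mean squared error $e$ has SINR at least $1/e-1$. We therefore work with squared error, for which every demixer $\hat{\mathbf S}$ satisfies
$$\mathbb E|\hat{\mathbf S}-\mathbf S|^2=\mathbb E|\mathbf S^*-\mathbf S|^2+\mathbb E|\hat{\mathbf S}-\mathbf S^*|^2. \tag{2}$$

Put $\Gamma=(A^T\Sigma^{-1}A)^{-1}$ and $\mathbf Y=\Gamma A^T\Sigma^{-1}\mathbf X$. Then $\mathbf Y$ is sufficient for $\mathbf S$, and $\mathbf Y-\mathbf S\sim N(0,\Gamma)$. Tweedie's formula [12] gives
$$\mathbf S^*=\mathbf Y+\Gamma\,\nabla\log p_{\mathbf Y}(\mathbf Y).$$
Hence $\mathbf S^*$ is linear only if the sources are Gaussian.

As stressed in [29], independent Gaussian terms can be moved between the sources and the noise without changing the law of $\mathbf X$. With the columns of $A$ held fixed, this alters the diagonal of $\Gamma$ and leaves $\mathbf Y$ unchanged. The best linear demixer is unaffected up to scale, but the formula above shows that $\mathbf S^*$ changes. One number per source is thus needed even to define the target. We take these numbers to be the column lengths $|A_k|$, and regard them as given.

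### 1.2 Related Work and Contributions

Polynomial-time estimators of the column directions under Gaussian noise are given in [2, 17], assuming moment and cumulant conditions. For more recent work on estimating $A$, see [4, 22]. As in [29], we use such an estimate as an input.

Nonlinear source estimates have long been used in noisy ICA. Exact inference with Gaussian mixture sources [25, 3] takes time exponential in $m$, which motivated mean-field approximations [20]. For large random matrices $A$, statistical physics predicts regimes in which the optimal estimate is out of reach of efficient methods [27].

Convexifying a posterior by splitting a Gaussian is due to Bauerschmidt and Bodineau [6]; see also [13]. It was applied to regression in [14, 24], and in [14] together with estimation of the prior. Bruna and Han [9] obtain condition (1) for a known prior. Proposition 2 below restates that argument and is not new. Our algorithmic contribution is a polynomial-time risk bound for unknown laws and noise, which remains valid when (1) fails.

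Verdú [28] proved that maximum likelihood detection of binary sources is NP-hard. For binary variables, sharpness of the spectral condition was established for sampling from Ising models, conditionally by Kunisky [23] and through NP-hardness by Galanis, Kalavasis and Kandiros [16]. Like [16], we use phase-coexistence gadgets in the manner of Sly [26]. Our theorem holds for every source law, and it rules out even coarse estimates of the mean.

The hardness reductions for typical observations that we know of use priors with dependent coordinates [18] or ill-conditioned matrices [19]. To our knowledge, Theorem 9 is the first with independent sources, constant condition number and constant noise level. Its proof borrows from cryptography the replacement of weak noisy readings by rare exact ones [11].

## 2 Optimal Recovery by a Noisy Gradient Iteration

The algorithm exploits the indeterminacy of section 1.1 by assigning a white part of the noise to the sources. We describe it for a known model in section 2.1 and for an unknown model in section 2.2. Throughout, $a$, $b$ and $\alpha\in(0,1)$ are constants.

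### 2.1 The Iteration with Known Source Laws

Let $\theta=1/a-1/b$ and $R=(\Gamma-I/b)^{1/2}$, so that $\|R\|^2\le\theta$. We may write
$$\mathbf Y=\mathbf T+R\mathbf Z,\qquad \mathbf T=\mathbf S+b^{-1/2}\mathbf G,$$
where $\mathbf G$ and $\mathbf Z$ are standard Gaussian vectors, and $\mathbf S,\mathbf G,\mathbf Z$ and $\mathbf X-A\mathbf Y$ are independent. Let $q_k$ be the density of $T_k$, and let $\psi_k=q_k'/q_k$ be its score. Differentiating the convolution that defines $q_k$ gives
$$\mathbb E[S_k\mid T_k=t]=t+\psi_k(t)/b,\qquad \psi_k'(t)=b^2\operatorname{var}(S_k\mid T_k=t)-b. \tag{3}$$
It follows that $\mathbb E\psi_k(T_k)^2\le b$, that $\psi_k'\ge-b$, and that
$$1-\theta\sup_t\psi_k'(t)=\frac ba\bigl(1-(b-a)V_b(P_k)\bigr). \tag{4}$$

For a tuple $g$, let $\pi_{g,R,\mathbf y}\propto e^{-U}$ be the density on $\mathbb R^m$ with
$$\nabla U(\mathbf z)=\mathbf z+R\,g(\mathbf y-R\mathbf z).$$
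Let $D_{g,R}(\mathbf y)$ be the mean of $\mathbf t+g(\mathbf t)/b$, where $\mathbf t=\mathbf y-R\mathbf z$ and $\mathbf z\sim\pi_{g,R,\mathbf y}$. By Bayes' rule, the law of $\mathbf Z$ given $\mathbf X$ is $\pi_{\psi,R,\mathbf Y}$. Since $\mathbf S$ and $\mathbf X$ are independent given $\mathbf T$, equation (3) yields $\mathbf S^*=D_{\psi,R}(\mathbf Y)$.

Set $\lambda=(1-\alpha)/\theta$ and $L=\max(b,\lambda)$, and define
$$\mathcal F=\{g:\mathbb R\to\mathbb R\ \text{Lipschitz}:\ -L\le g'\le\lambda\}.$$
If every $g_k$ lies in $\mathcal F$, then $\alpha I\preceq\nabla^2U\preceq(1+L\theta)I$. We use two standard properties of such potentials.

**Fact 1.** *Let $\pi\propto e^{-U}$ on $\mathbb R^m$, where $U$ is $\alpha$-strongly convex and $\nabla U$ is $\alpha'$-Lipschitz.*

1. *[10, Theorem 1] Let $\nu_j$ be the law after $j$ steps of $\mathbf z\leftarrow\mathbf z-h\nabla U(\mathbf z)+\sqrt{2h}\,N(0,I)$. If $h\le2/(\alpha+\alpha')$, then*
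$$W_2(\nu_j,\pi)\le(1-\alpha h)^jW_2(\nu_0,\pi)+2(\alpha'/\alpha)\sqrt{hm}.$$
2. *(Log-Sobolev and Talagrand inequalities [5].) Every positive $C^1$ probability density $\mu$ satisfies*
$$W_2(\mu,\pi)^2\le\alpha^{-2}\int|\nabla\log(\mu/\pi)|^2\,d\mu .$$

> **Algorithm 1.** Approximates $D_{g,R}(\mathbf y)$.
>
> **Inputs:** $\mathbf y$, $R$, $g$, a step size $h$.
> 1. Starting from $\mathbf z=0$, iterate $\mathbf z\leftarrow\mathbf z-h\bigl(\mathbf z+R\,g(\mathbf y-R\mathbf z)\bigr)+\sqrt{2h}\,N(0,I)$.
> 2. Set $\mathbf t=\mathbf y-R\mathbf z$ and record $\mathbf t+g(\mathbf t)/b$.
> 3. Return the average of the recorded vectors over independent runs.

**Proposition 2.** *If every $g_k\in\mathcal F$, then Algorithm 1 approximates $D_{g,R}(\mathbf y)$ with mean squared error $\epsilon$ in $\mathrm{poly}(m,1/\epsilon,\log(2+|g(\mathbf y)|))$ operations and evaluations of $g$. If $(b-a)V_b(P_k)\le1-\alpha$ for all $k$, this applies to $g=\psi$, and so gives $\mathbf S^*(\mathbf x)$ for every $\mathbf x$.*

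*Proof.* The minimizer $\mathbf z_0$ of $U$ has $|\mathbf z_0|\le\sqrt\theta\,|g(\mathbf y)|/\alpha$. Integration by parts gives $\int|\mathbf z-\mathbf z_0|^2d\pi\le m/\alpha$. These estimates bound both the initial distance in Fact 1 and the variance of $\pi$. The recorded vector is a Lipschitz function of $\mathbf z$, so Fact 1 controls its bias and averaging controls its variance. The last claim follows from (4). ∎

### 2.2 The Iteration with Unknown Source Laws

We now replace each $\psi_k$ by an approximation from $\mathcal F$. The next proposition bounds the cost of doing so by a sum of one-dimensional errors. It requires no convexity of the true posterior.

**Proposition 3.** *Let $g_1,\dots,g_m\in\mathcal F$ and $e=\|g(\mathbf T)-\psi(\mathbf T)\|_2$. Let $\hat{\mathbf Y}$ be a function of $\mathbf X$ with $\|\hat{\mathbf Y}-\mathbf Y\|_2\le\delta$. Let $\hat R$ be symmetric, with $\|\hat R\|^2\le\theta$ and $\|\hat R-R\|\le\delta$. Then*
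$$\|D_{g,\hat R}(\hat{\mathbf Y})-\mathbf S^*\|_2\le\frac{2e}{a\alpha}+O(\delta\sqrt m).$$

*Proof.* Put $\hat{\mathbf T}=\hat{\mathbf Y}-\hat R\mathbf Z$, so that $\|\hat{\mathbf T}-\mathbf T\|_2\le2\delta\sqrt m$. At the point $\mathbf Z$, the logarithmic gradients of $\pi_{\psi,R,\mathbf Y}$ and $\pi_{g,\hat R,\hat{\mathbf Y}}$ differ by
$$\hat R\bigl(g(\hat{\mathbf T})-g(\mathbf T)\bigr)+\hat R\bigl(g(\mathbf T)-\psi(\mathbf T)\bigr)+(\hat R-R)\psi(\mathbf T).$$
This vector has $L^2$ norm at most $\sqrt\theta\,e+O(\delta\sqrt m)$.

Apply the second part of Fact 1 conditionally on $\mathbf X$, and then average. We obtain a vector $\mathbf Z'$ whose law given $\mathbf X$ is $\pi_{g,\hat R,\hat{\mathbf Y}}$, and for which $\|\mathbf Z'-\mathbf Z\|_2\le\sqrt\theta\,e/\alpha+O(\delta\sqrt m)$. Thus $\mathbf T'=\hat{\mathbf Y}-\hat R\mathbf Z'$ satisfies
$$\|\mathbf T'-\mathbf T\|_2\le\theta e/\alpha+O(\delta\sqrt m).$$

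The difference of the two demixers is the conditional mean, given $\mathbf X$, of $\mathbf T'+g(\mathbf T')/b-\mathbf T-\psi(\mathbf T)/b$. Its norm is therefore at most $(1+L/b)\|\mathbf T'-\mathbf T\|_2+e/b$. Finally, $L\theta/b\le\theta+1/b$, which gives $(1+L/b)\theta/\alpha+1/b\le2/(a\alpha)$. ∎

**Learning the scores.** The observable variable $Y_k$ is $T_k$ plus independent Gaussian noise of variance $(R^2)_{kk}$. Gaussian deconvolution is slow in general. Here it has a polynomial rate, because $q_k$ has a Gaussian factor of its own. Given $q_k$, finding the best approximation to $\psi_k$ in $\mathcal F$ is a convex score matching problem [21].

> **Algorithm 2.** Learns a demixer.
>
> **Inputs:** samples of $\mathbf X$, an estimate $\hat A$ of $A$.
> 1. Set $\hat\Sigma=\widehat{\operatorname{cov}}(\mathbf X)-\hat A\hat A^T$, $\ \hat\Gamma=(\hat A^T\hat\Sigma^{-1}\hat A)^{-1}$ and $\hat{\mathbf Y}=\hat\Gamma\hat A^T\hat\Sigma^{-1}\mathbf X$.
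> 2. Clip the eigenvalues of $\hat\Gamma-I/b$ to $[0,\theta]$, and let $\hat R$ be the square root of the result.
> 3. Obtain $\hat q_k$ by deconvolving $N(0,(\hat R^2)_{kk})$ from fresh samples of $\hat Y_k$.
> 4. Let $g_k$ minimize $\int(g^2+2g')\,\hat q_k$ over a piecewise linear subclass of $\mathcal F$.
> 5. Return the demixer that runs Algorithm 1 on $(\hat{\mathbf Y},\hat R,g)$.

Define the approximation error $d_k=\inf_{g\in\mathcal F}\mathbb E\bigl(g(T_k)-\psi_k(T_k)\bigr)^2$.

**Theorem 4.** *Fix $a,b,\alpha$ and $M_4$. Suppose the model has band $[a,b]$, that $\mathbb ES_k^4\le M_4$ for all $k$, and that $\|A\|,\|\Sigma\|,\|\Sigma^{-1}\|\le\Lambda$. There is $N=\mathrm{poly}(n,\Lambda,1/\epsilon)$ such that, given $N$ samples and $\hat A$ with $\|\hat A-A\|\le1/N$, Algorithm 2 runs in time $\mathrm{poly}(N)$. With probability at least $1-\epsilon$, its output $\hat{\mathbf S}$ satisfies, on a fresh observation,*
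$$\mathbb E|\hat{\mathbf S}-\mathbf S|^2\le\mathbb E|\mathbf S^*-\mathbf S|^2+\frac{4}{(a\alpha)^2}\sum_{k=1}^md_k+\epsilon .$$
*Evaluating $\hat{\mathbf S}(\mathbf x)$ takes time $\mathrm{poly}(N,\log(2+|\mathbf x|))$.*

The proof is in appendix A. The sources are ordered and signed to match $\hat A$. The degree of the polynomial depends on $b/a$.

**Corollary 5.** *In the setting of Theorem 4:*

1. *If $(b-a)V_b(P_k)\le1-\alpha$ for all $k$, then the excess risk is at most $\epsilon$. For log-concave sources this holds in every band, with $\alpha=a/b$.*
2. *For arbitrary sources, if $K=b/a\le2$ and $\alpha=1/2$, then the excess risk per source is at most $(C/b)\,e^{-c/(K-1)}+\epsilon/m$. Here $C,c>0$ are absolute constants.*

*Proof.* In the first case, (4) gives $\psi_k\in\mathcal F$, so $d_k=0$. If $P_k$ is log-concave then so is $q_k$, and (3) gives $V_b(P_k)\le1/b$.

In the second case, $\lambda/b=1/(2(K-1))$. Lemma 10 in appendix B, applied to $\sqrt b\,T_k$, gives $d_k\le Cb\,e^{-c\lambda/b}$. ∎

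## 3 Hardness Beyond the Threshold

When the inequality in (1) is strictly reversed, a large group of sources that share one noise term can have two competing explanations. Such a group stores one bit. Weak correlations between the noise terms of different groups then encode a graph.

**Theorem 6.** *Let $P$ be any source law, and let $0<a<b$ be rational numbers with $(b-a)V_b(P)>1$. Take $A=I$ and let every source have law $P$. There is $\epsilon_0>0$ for which the following problem is NP-hard under Turing reductions. Given a rational $\Sigma$ for which the model has band $[a,b]$, and a rational $\mathbf x$ with entries bounded by $1/\epsilon_0$, find $\mathbf s$ with $|\mathbf s-\mathbf S^*(\mathbf x)|^2\le\epsilon_0m$.*

*Proof.* There is $c_*>0$ such that estimating the maximum cut of a 3-regular graph on $v$ vertices to within $c_*v$ is NP-hard [7]. We reduce from this problem. All constants below are independent of the graph.

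**A scalar potential with two maxima.** Let $q$ and $\psi$ be as in section 2.1. By (4), there is a rational $\beta$ with $1/\theta<\beta<\sup\psi'$. The function
$$\phi(t)=\log q(t)-\beta t^2/2$$
is then not concave. It satisfies $\phi(t)\le C-\beta t^2/2$ and $\phi''\ge-b-\beta$.

Let $\phi^*(h)=\max_t(\phi(t)+ht)$, and let $\mathcal M(h)$ be the compact set of maximizers. The function $\phi^*$ is convex and superlinear, and its subdifferential at $h$ is the convex hull of $\mathcal M(h)$. So $\mathcal M(h_0)$ is a single point for some $h_0$.

Suppose every $\mathcal M(h)$ were a single point. Then the derivative of $\phi^*$ would be continuous and onto $\mathbb R$. Every $t$ would be a maximizer for some $h$, and $\phi$ would be concave. Hence some $\mathcal M(h_1)$ has at least two points. Write the convex hull of $\mathcal M(h_j)$ as $[c_j-w_j,c_j+w_j]$, so that $w_0=0<w_1$.

**The model.** Let the graph have edge set $E$ and adjacency matrix $W$. Take a small rational $\epsilon>0$, with $3\epsilon\le\min(\beta/2,\beta-1/\theta)$, and a large integer $r$. Put $Q=\beta I+\epsilon W$ and $m=rv$. Let $\Pi:\mathbb R^v\to\mathbb R^m$ repeat each coordinate $r$ times, and set
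$$\Sigma=I/b+r^{-1}\Pi Q^{-1}\Pi^T.$$
Since $\Pi^T\Pi=rI$ and $0\prec Q^{-1}\preceq\theta I$, the model has band $[a,b]$. We may write $\mathbf X=\mathbf T+\Pi\boldsymbol\zeta$ with $\boldsymbol\zeta\sim N(0,(rQ)^{-1})$.

Consider the observation $\mathbf x_h=h\mathbf 1/(\beta+3\epsilon)$. Given $\mathbf X=\mathbf x_h$, we have $\mathbf T=\Pi\mathbf t$, where $\mathbf t\in\mathbb R^v$ has density proportional to $e^{rH_h}$ and
$$H_h(\mathbf t)=\sum_i\bigl(\phi(t_i)+ht_i\bigr)-\epsilon\sum_{ik\in E}t_it_k .$$
Define the convex function
$$F(h)=\frac1{rv}\log\int e^{rH_h(\mathbf t)}\,d\mathbf t .$$
Its derivative is the average of the entries of $\mathbb E[\mathbf T\mid\mathbf X=\mathbf x_h]$. Gaussian regression of $\Pi\boldsymbol\zeta$ on $\boldsymbol\eta$ gives
$$\mathbb E[\mathbf T\mid\mathbf X=\mathbf x]=\mathbf x-(\Sigma-I/b)\Sigma^{-1}\bigl(\mathbf x-\mathbf S^*(\mathbf x)\bigr).$$
The matrix in this formula has norm at most $1$. So one solution of the stated problem gives $F'(h)$ to within $\sqrt{\epsilon_0}$.

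**From the integral to a maximum.** Let $h$ range over a fixed bounded interval, and put $H^*=\max H_h$. Since $\nabla^2H_h\succeq-(b+2\beta)I$, Taylor expansion at a maximizer gives
$$\int e^{rH_h}\ge e^{rH^*}\Bigl(\frac{2\pi}{r(b+2\beta)}\Bigr)^{v/2}.$$
In the other direction, $H_h(\mathbf t)\le Cv-\beta|\mathbf t|^2/8$ and $H^*\ge v\phi(0)$. Therefore
$$\int e^{rH_h}\le e^{(r-1)H^*}\int e^{H_h}\le e^{rH^*+C'v}.$$
Together these show that
$$F(h)=v^{-1}\max H_h+O(r^{-1}\log r). \tag{5}$$
In particular, $F$ is uniformly bounded on bounded intervals. By convexity, so is $F'$.

**From the maximum to a cut.** Let $\mathrm{OPT}=2\,\mathrm{maxcut}-|E|$. This is the maximum of $-\sum_{ik\in E}u_iu_k$ over $[-1,1]^v$. For $j\in\{0,1\}$ and $\tilde h_j=h_j+3\epsilon c_j$, regularity of the graph gives
$$H_{\tilde h_j}(\mathbf t)=\sum_i\bigl(\phi(t_i)+h_jt_i\bigr)-\epsilon\sum_{ik\in E}(t_i-c_j)(t_k-c_j)+\tfrac32\epsilon c_j^2v .$$
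We claim that as $\epsilon\to0$, uniformly over graphs,
$$v^{-1}\max H_{\tilde h_j}=\phi^*(h_j)+\tfrac32\epsilon c_j^2+\epsilon w_j^2\,\mathrm{OPT}/v+o(\epsilon). \tag{6}$$

For the lower bound, take $t_i=c_j\pm w_j$ according to a maximum cut. For the upper bound, let $d(t)$ be the distance from $t$ to $[c_j-w_j,c_j+w_j]$. Projecting each $t_i$ onto this interval shows that
$$-\sum_{ik\in E}(t_i-c_j)(t_k-c_j)\le w_j^2\,\mathrm{OPT}+\sum_i\bigl(3w_jd(t_i)+\tfrac32d(t_i)^2\bigr).$$
Fix $d_0>0$. There is $c>0$ such that $\phi(t)+h_jt\le\phi^*(h_j)-c\,(d(t)+d(t)^2)$ whenever $d(t)\ge d_0$. For small $\epsilon$, this loss absorbs the error terms of all such coordinates. Each remaining coordinate contributes an error of at most $\epsilon(3w_jd_0+\frac32d_0^2)$. Since $d_0$ is arbitrary, (6) follows.

**The reduction.** By (5) and (6),
$$F(\tilde h_1)-F(\tilde h_0)=C_\epsilon+\epsilon w_1^2\,\mathrm{OPT}/v+o(\epsilon)+O(r^{-1}\log r),$$
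where $C_\epsilon$ does not depend on the graph. Since $F'$ is monotone and bounded, a Riemann sum over the multiples of $1/s$ estimates the left side to within $O(1/s+\sqrt{\epsilon_0})$.

Choose $\epsilon$ small, then $r$ and $s$ large, and then $\epsilon_0$ small. We obtain the maximum cut to within $c_*v$. The reduction needs only finitely many real constants, each to fixed precision, so it does not require $P$ to be computable. ∎

**Corollary 7.** *If $P$ is log-concave, then in every fixed band the optimal demixer can be approximated in polynomial time, given access to $\psi$. If $P$ is not log-concave, then approximating it is NP-hard in some fixed band.*

*Proof.* The first statement follows from Proposition 2. For the second, recall that weak limits of log-concave laws are log-concave. So $P*N(0,1/b)$ fails to be log-concave for large $b$, and (3) gives $bV_b(P)>1$. Theorem 6 applies once $a$ is small. ∎

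## 4 Hardness on Typical Observations

The observations used in Theorem 6 are unlikely under the model, and a demixer could mishandle them while keeping a nearly optimal risk. To bound the risk itself we need an average-case assumption. We use a standard one, which goes back to Feige [15] and Alekhnovich [1].

Let $\mathbf u$ be uniform in $\{\pm1\}^v$. A *noisy 3-XOR sample* consists of independent uniform indices $i,j,k\in[v]$ and the label $u_iu_ju_k$, negated with probability $p$.

**Assumption 8.** *There is a rational $p\in(0,1/2)$ with the following property. For every constant $C$, polynomial-size circuits have advantage $o(1)$ in distinguishing $Cv$ noisy 3-XOR samples from $Cv$ samples with independent uniform labels.*

Known polynomial-time algorithms need about $v^{3/2}$ samples. See [8] for a recent account.

**Theorem 9.** *Suppose Assumption 8 holds, and let $\epsilon>0$. There are constants $0<a<b$ and a sequence of models with $m\to\infty$, $n\le2m$ and $\Sigma=I$, in which $A$ is random and the band is always $[a,b]$. Each source has one of two fixed finitely supported laws. For all large $m$,*
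$$\frac1m\mathbb E|\mathbf S^*-\mathbf S|^2\le\epsilon,$$
*whereas every polynomial-size circuit family $\hat{\mathbf S}(A,\mathbf X)$ has, for all large $m$,*
$$\frac1m\mathbb E|\hat{\mathbf S}-\mathbf S|^2\ge1-\epsilon .$$
*There are also such models in which every source is uniform on $\{\pm1\}$, and the two bounds hold for the average over a fixed constant fraction of the sources.*

The proof is in appendix C. Some sensors see a sum of four binary sources plus a wide random even number, and so learn essentially only a parity. The obstacle is the constant condition number, which forces every source to leak a constant amount of information. We show that this leakage can be simulated by revealing a small set of sources, and that what remains is still a random XOR instance.

**On the Threshold for Typical Observations.** For binary sources, the optimal risk is attainable when $b-a<1$, by Corollary 5. Under Assumption 8, it is unattainable in some band of constant width. We have not located the transition for typical observations, and it may lie above the worst-case threshold. We also do not know whether the exponentially small term in Corollary 5 can be removed.

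## A Proof of Theorem 4

Constants may depend on $a,b,\alpha$ and $M_4$. We use accuracy parameters $B$, $\tau$ and $\delta$, which are fixed at the end.

**The linear part.** Steps 1 and 2 use half of the samples. The sample covariance has mean squared Frobenius error at most $2\mathbb E|\mathbf X|^4/N$, and $\mathbb E|\mathbf X|^4\le\mathrm{poly}(n,\Lambda)$. The matrices $\Sigma$ and $A^T\Sigma^{-1}A$ have polynomially bounded inverses. Clipping moves $\hat\Gamma-I/b$ by at most $\|\hat\Gamma-\Gamma\|$, so $\|\hat R-R\|^2\le2\|\hat\Gamma-\Gamma\|$.

Hence, for $N\ge\mathrm{poly}(n,\Lambda,1/\epsilon,1/\delta)$, the hypotheses of Proposition 3 on $\hat{\mathbf Y}$ and $\hat R$ hold with probability at least $1-\epsilon/2$. We fix such a first half of the samples.

**The densities.** Let $\hat\varphi_k$ be the empirical characteristic function of $\hat Y_k$ on the remaining samples. Put $\Omega=\sqrt{2b\log(1/\tau)}$, and let $\hat q_k(t)$ be the positive part of
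$$\frac1{2\pi}\int_{-\Omega}^{\Omega}e^{-i\omega t}\,\hat\varphi_k(\omega)\,e^{(\hat R^2)_{kk}\omega^2/2}\,d\omega .$$
The characteristic function of $T_k$ equals $\mathbb E[e^{i\omega Y_k}]\,e^{(R^2)_{kk}\omega^2/2}$, and its modulus is at most $e^{-\omega^2/(2b)}$. We also have
$$\mathbb E\bigl|\hat\varphi_k(\omega)-\mathbb Ee^{i\omega Y_k}\bigr|\le\sqrt{2/N}+|\omega|\delta .$$
On $[-\Omega,\Omega]$, both growing exponentials are at most $\tau^{-b\theta}$. For small $\tau$, Fourier inversion therefore gives
$$\mathbb E\sup_t|\hat q_k(t)-q_k(t)|\le C\tau+C\tau^{-b\theta}\Omega^3\bigl(N^{-1/2}+\delta\bigr). \tag{7}$$

**The scores.** For Lipschitz $g$, integration by parts gives
$$\mathbb E\bigl(g(T_k)-\psi_k(T_k)\bigr)^2=\int(g^2+2g')\,q_k+\mathbb E\psi_k(T_k)^2 .$$
Since $0\in\mathcal F$, the infimum defining $d_k$ may be restricted to functions with $\|g(T_k)\|_2\le2\sqrt b$. These satisfy $|g(0)|\le L_0:=2\sqrt b+L\sqrt{1+1/b}$.

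For an integer $B$, let $\mathcal F_B$ consist of the $g\in\mathcal F$ with $|g(0)|\le L_0$ that are linear between consecutive multiples of $1/B$, and constant on each side of $[-B,B]$. Any $g\in\mathcal F$ with $|g(0)|\le L_0$ differs from its interpolant in $\mathcal F_B$ by at most $L/B+L|t|\mathbf 1_{|t|>B}$. Since $\mathbb ET_k^4\le C$, this difference has $L^2(q_k)$ norm at most $C/B$.

In step 4 we minimize $\int_{-B}^B(g^2+2g')\hat q_k$ over $\mathcal F_B$, to within $1/B$. This is a convex quadratic program in $O(B^2)$ variables, and its coefficients can be computed by quadrature. Uniformly over $\mathcal F_B$, the objective differs from $\int(g^2+2g')q_k$ by at most $C(B^3\sup|\hat q_k-q_k|+B^{-2})$. Consequently
$$\mathbb E\bigl(g_k(T_k)-\psi_k(T_k)\bigr)^2\le d_k+C/B+CB^3\sup|\hat q_k-q_k|. \tag{8}$$

**Conclusion.** Choose $B$, $1/\tau$, $1/\delta$ and $N$, in this order, to be sufficiently large polynomials in $n$, $\Lambda$ and $1/\epsilon$. By (7), (8) and Markov's inequality, with probability at least $1-\epsilon/2$ the quantity $e^2$ of Proposition 3 exceeds $\sum_kd_k$ by at most $(a\alpha)^2\epsilon/16$.

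Now apply Proposition 3, and run Algorithm 1 to a sufficiently small inverse polynomial error. Since $\sum_kd_k\le mb$, the cross terms that arise on squaring are also small. Equation (2) gives the stated bound. ∎

## B Lipschitz Approximation of Scores

**Lemma 10.** *Let $T=S+G$, where $S$ is arbitrary and $G$ is an independent standard Gaussian. Let $\psi$ be the score of $T$. For every $\ell>0$ there is an $\ell$-Lipschitz function $g$ with $\mathbb E(g(T)-\psi(T))^2\le Ce^{-c\ell}$, where $C,c>0$ are absolute constants.*

*Proof.* If $\ell<40$, take $g=0$. Otherwise put $r=\ell/40$, and call $t$ *good* if
$$\mathbb E\bigl[e^{(S-t)^2/4}\mid T=t\bigr]\le e^r.$$
Since $\mathbb Ee^{G^2/4}=\sqrt2$, the point $T$ fails to be good with probability at most $\sqrt2e^{-r}$.

Let $t$ be good, and let $W$ have the law of $S-t$ given $T=t$. Jensen's inequality gives $\mathbb EW^2\le4r$, so $|\psi(t)|=|\mathbb EW|\le2\sqrt r$.

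For $|h|\le1$, the law of $S-t$ given $T=t+h$ is the law of $W$ tilted by $e^{hW}$. We have $W^2/8+hW\le W^2/4+2$ and $\mathbb Ee^{hW}\ge e^{-2\sqrt r}$. The tilted mean of $e^{W^2/8}$ is therefore at most $e^{5r}$, and the tilted variance is at most $40r$. By (3), $|\psi'|\le\ell$ on $[t-1,t+1]$.

This derivative bound handles pairs of good points at distance at most $1$, and the bound $|\psi|\le2\sqrt r$ handles all other pairs. So $\psi$ is $\ell$-Lipschitz on the good set. Extend it to an $\ell$-Lipschitz function on $\mathbb R$, and clip the result to $[-2\sqrt r,2\sqrt r]$ to obtain $g$. Since $\mathbb E\psi(T)^4\le\mathbb EG^4=3$, the Cauchy–Schwarz inequality bounds the error by $Cre^{-r/2}$. ∎

## C Proof of Theorem 9

### C.1 The Construction

The first $v$ sources form a uniform *message* $\mathbf u\in\{\pm1\}^v$. The other sources are *masks*. Every source has its own *weak sensor*, which reads $\sqrt a\,S_k+N(0,1)$.

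Draw $M=\rho v$ *equations*, each with four slots that hold independent uniform indices from $[v]$. The *count* $s\in\{0,\dots,4\}$ of an equation is the number of its slots whose index $i$ has $u_i=-1$. If an equation contains an index that fills more than $\Delta$ slots in total, we *mute* it by redefining its count to be $0$. A *noisy parity* of the equation is $(-1)^s$, negated with probability $p'=2p(1-p)$.

The equations are divided into blocks of size $\ell$, where $\ell$ divides $v$. Each block has its own masks and one *check sensor*. We use one of two kinds of block. In both, $G$ is a fresh standard Gaussian.

- **Packed blocks** give the first assertion of the theorem. Take independent $e_j\sim\mathrm{Bernoulli}(p')$ and $z_j$ uniform on $\{0,\dots,B-1\}$, and put $Q=2B+4$. The check sensor reads
$$\sum_{j=1}^{\ell}Q^{j-1}(s_j+e_j+2z_j)+\sigma G.$$
The block has a single mask, namely $\sum_jQ^{j-1}(e_j+2z_j)$ standardized to mean $0$ and variance $1$.
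- **Binary blocks** give the second assertion. Here $\ell=1$ and $B$ is a power of $4$. The check sensor reads $s+2z+\s G$ with $\s=\sigma$, where $z$ is uniform on $\{0,\dots,B-1\}$. The masks are the binary digits of $z$, written as signs.

After subtracting a known constant and dividing by $\sigma$, each check reading is a linear form in the sources plus $N(0,1)$. Thus $A$ consists of $\sqrt a\,I$ stacked on a matrix $A_1$. All parameters other than $v$ will be constants. Because of muting, the absolute row and column sums of $A_1$ are bounded. So $aI\preceq A^TA\preceq bI$ for a constant $b$. Also $m$ is a constant multiple of $v$, and $n\le2m$.

The *record* of a block consists of its check reading and the weak readings of its masks.

**Lemma 11.** *Use packed blocks with any $\ell$ and $\sigma$, or binary blocks with $\sigma$ large enough in terms of $p$. For every $\delta\in(0,1)$, one can choose $B$ and then $a$ so that, conditionally on the message and the equations:*

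1. *Each weak reading of a message source has law $(1-\delta)\nu+\delta\nu'$. Here $\nu$ is fixed, and $\nu'$ depends only on that source.*
2. *Each record has law $(1-\delta)\mu+\delta\mu'$. Here $\mu$ is the law of a fixed randomized function of the block's noisy parities, and $\mu'$ depends only on the block's counts.*

*Proof.* We first show that, for large $B$, the law of the check reading dominates $1-\delta/2$ times a law that can be generated from noisy parities.

In a packed block, fix the $e_j$. For every value of $s_j+e_j$, the number $\lfloor(s_j+e_j)/2\rfloor+z_j$ lies in $\{2,\dots,B-1\}$ with probability $1-2/B$, and it is then uniform on that set. When this holds for all $j$, each digit $s_j+e_j+2z_j$ is its own residue modulo $2$ plus twice an independent uniform number. The residue encodes a noisy parity. It suffices to take $(1-2/B)^\ell\ge1-\delta/2$.

For a binary block, let $\gamma_\sigma$ be the $N(0,\sigma^2)$ density, and put $\vartheta(y)=\sum_{z\in\mathbb Z}\gamma_\sigma(y-2z)$. As $\sigma\to\infty$, this function tends uniformly to $1/2$. Fix $\sigma$ so that $\vartheta(y)/\vartheta(y-1)\le(1-p')/p'$ for all $y$.

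On the interval $[2\sqrt B,\,2B-2\sqrt B]$, the reading has density at least $(1-o(1))\,\vartheta(y-s)/B$ as $B\to\infty$. The integral of $\vartheta(y-s)$ over this interval is $B-2\sqrt B$. Let $f_\chi$ be the normalized restriction of $\vartheta(y-s)$ to the interval, which depends only on $\chi=(-1)^s$. For large $B$, the law of the reading dominates $(1-\delta/2)f_\chi$. By the choice of $\sigma$,
$$\tilde f_\chi=\frac{(1-p')f_\chi-p'f_{-\chi}}{1-2p'}$$
is a probability density. Since $f_\chi=(1-p')\tilde f_\chi+p'\tilde f_{-\chi}$, we can generate $f_\chi$ from a noisy parity.

With $B$ fixed, the sources take finitely many values. As $a\to0$, the conditional laws of all weak readings dominate $1-o(1)$ times one common law. Each block has a bounded number of masks, so both statements follow. ∎

We prove the two risk bounds for the average over the message sources, with $\epsilon<1$. This gives the second assertion of Theorem 9. For packed blocks we take $\ell\ge\rho/\epsilon$, so that the masks form at most an $\epsilon$ fraction of the sources. The first assertion then follows with $2\epsilon$ in place of $\epsilon$.

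### C.2 The Optimal Demixer Succeeds

To equation $j$, with slots $I_j$, we attach a statistic $y_j\in[-1,1]$. For packed blocks, round the check reading to an integer, take the base-$Q$ digit $d$ belonging to the equation, and set $y_j=(-1)^d$. For binary blocks, let $y_j$ be the cosine of $\pi$ times the reading.

Let $\tilde y_j$ be the value that $y_j$ would have without muting and, for packed blocks, without rounding errors. Given $\mathbf u$, the pairs $(I_j,\tilde y_j)$ are independent, and
$$\mathbb E[\tilde y_j\mid\mathbf u,I_j]=\kappa\prod_{i\in I_j}u_i .$$
Here $\kappa=1-2p'$ for packed blocks and $\kappa=e^{-\pi^2\sigma^2/2}$ for binary blocks. By Markov's inequality, an equation is muted with probability at most $4(4\rho+1)/\Delta$. Let $\xi$ be this bound, plus $\Pr(|\sigma G|\ge1/2)$ in the packed case. Then $\Pr(y_j\ne\tilde y_j)\le\xi$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every $\mathbf u'\in\{\pm1\}^v$ satisfies
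$$\Bigl|\frac1M\sum_j\tilde y_j\prod_{i\in I_j}u_i'-\kappa\,\frac{\langle\mathbf u,\mathbf u'\rangle^4}{v^4}\Bigr|\le\frac2{\sqrt\rho}.$$
Hence a maximizer $\hat{\mathbf u}$ of $\sum_jy_j\prod_{i\in I_j}u'_i$ has
$$\mathbb E\Bigl[1-\frac{|\langle\mathbf u,\hat{\mathbf u}\rangle|}{v}\Bigr]\le\mathbb E\Bigl[1-\frac{\langle\mathbf u,\hat{\mathbf u}\rangle^4}{v^4}\Bigr]\le\frac{4\rho^{-1/2}+4\xi}{\kappa}+o(1).$$
Choose $\sigma$ small for packed blocks, and as in Lemma 11 for binary blocks. Then choose $\rho$ and $\Delta$ large, so that the right side is at most $\epsilon/4+o(1)$. These choices do not depend on $\ell$, $B$ or $a$.

It remains to fix the global sign. The inner product of $\hat{\mathbf u}$ with the weak readings of the message is $\sqrt a\,\langle\mathbf u,\hat{\mathbf u}\rangle$ plus an independent $N(0,v)$ variable. Multiplying $\hat{\mathbf u}$ by the sign of this inner product gives mean squared error at most $\epsilon/2+o(1)$ per message source. The conditional mean does at least as well.

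### C.3 Efficient Demixers Fail

Suppose that, for infinitely many $v$, a polynomial-size circuit has mean squared error below $1-\epsilon$ per message source. Clipping its outputs to $[-1,1]$ can only reduce the error, so we may assume that $\hat S_i\in[-1,1]$ and
$$\mathbb E\sum_{i\le v}\hat S_iu_i\ge\epsilon v/2. \tag{9}$$

**Exposing a small set.** By Lemma 11, we can generate the data by first *flagging* each message source and each block independently with probability $\delta$. Flagged items are drawn from $\nu'$ or $\mu'$, and the others from $\nu$ or $\mu$.

*Expose* every flagged index, and every index that occurs in a flagged block. Call the other indices *hidden*. While some equation has at least two exposed slots and at least one hidden slot, expose all of its indices.

Let $w=\lceil2(1+4\rho)\delta v\rceil$. With probability $1-o(1)$, at most $w$ indices are exposed at the start. Each later step uses a new equation and exposes at most two indices. If $2w$ steps occur, then some set of $5w$ indices contains $2w$ whole equations. This event has probability at most
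$$\binom v{5w}\binom M{2w}\Bigl(\frac{5w}v\Bigr)^{8w}\le\Bigl(\frac{C\rho^2w}{v}\Bigr)^{w}.$$
We choose $\delta$ small in terms of $\rho$ and $\epsilon$, and then fix $B$ and $a$ by Lemma 11. With probability $1-o(1)$, at most $5w\le\epsilon v/8$ indices are ever exposed.

**What remains is random.** Let $H$ be the final hidden set, and put $h=|H|$. Define the *pattern* to consist of the flags, the set $H$, the positions and indices of all exposed slots, and the values $u_i$ for $i\notin H$.

Replacing the indices in hidden slots by any other elements of $H$ does not change the pattern. Indeed, the same exposure steps remain valid, since they use only equations that end up fully exposed. The stopping condition is also unchanged. So, given the pattern, the hidden slots are independent and uniform on $H$, and $(u_i)_{i\in H}$ is uniform and independent of them.

Every equation has $0$, $3$ or $4$ hidden slots, and equations in flagged blocks have none. By (9), we can fix a pattern with $h\ge v/2$ for which
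$$\mathbb E\Bigl[\sum_{i\in H}\hat S_iu_i\Bigm|\text{pattern}\Bigr]\ge\epsilon h/4. \tag{10}$$

**The simulation.** Take $3M+h$ noisy 3-XOR samples on the index set $H$. Negate the labels of the first $M$ independently with probability $p$. This gives $M$ equations on three indices, with noise rate $p'$.

Among the other $2M+h$ samples there are $M$ disjoint pairs that share their first index. We select them by looking at first indices only. Multiplying the two labels in each pair gives $M$ independent equations on four uniform indices, again with noise rate $p'$.

Use these equations to fill the hidden slots of the pattern. This determines the muting and the matrix $A$. We now have a noisy parity for every equation:

- For an unmuted equation with hidden slots, multiply its label by the exposed values.
- For any other equation, the count is known, so we generate a noisy parity directly.

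We also know the flagged sources and the counts in all flagged blocks. Lemma 11 therefore lets us generate $(A,\mathbf X)$ with its correct law given the pattern. The laws involved are fixed and explicit, and rejection sampling produces them to the precision read by the circuit, with total error $o(1)$.

**The distinguisher.** Run the circuit on the simulated data. By (10), with probability at least $\epsilon/8-o(1)$ its output satisfies $h^{-1}\sum_{i\in H}\hat S_iu_i\ge\epsilon/8$.

On $h$ fresh samples $(i,j,k,y)$, compute the average of $y\,\hat S_i\hat S_j\hat S_k$. For noisy 3-XOR samples, with probability $1-o(1)$ this average equals
$$(1-2p)\Bigl(\frac1h\sum_{i\in H}\hat S_iu_i\Bigr)^3+o(1).$$
For uniform labels, it is $o(1)$ with probability $1-o(1)$. Thresholding distinguishes the two cases with constant advantage, using at most $(6\rho+2)h$ samples. This contradicts Assumption 8. ∎
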